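\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand\NN{\mathbb{N}}
\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\TT{\mathbb{T}}
\newcommand\cE{\mathcal{E}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cM{\mathcal{M}}
\newcommand\cN{\mathcal{N}}
\newcommand{\fiber}[2]{\mathcal{F}_{#1,#2}}
\newcommand{\dz}[1]{\langle #1\rangle}

\begin{document}

\title{Optimal mixing and the size of Markov bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary: 05C81, Secondary: 60J10, 13P25}
\keywords{Random walks, fiber graphs, Markov bases, spectral gap, expander graphs}

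\begin{abstract}
The spectral gap of the simple walk on the fibers of a fixed integer
matrix is studied when a Markov basis is enlarged by at most $k$ moves,
which may be arbitrarily long and may depend on the fiber. We give an
upper bound for every fiber and every $k$. We show that it is attained,
up to a factor independent of the fiber and of $k$, when $k=0$ and when
$k$ exceeds a constant depending on the matrix and the Markov basis.
Consequently, order $\log n$ moves are necessary and sufficient to turn
fibers with $n$ elements into expanders, and order $\log n/\log\log n$
moves are necessary and sufficient for rapid mixing. The necessity
holds even if the matrix varies.
\end{abstract}
\maketitle

\section{Introduction}

Exact tests for log-linear models require random elements of a
\emph{fiber} $\fiber{A}{b}:=\{u\in\NN^d: Au=b\}$, where $A$ is an
integer matrix with $d$ columns and $\ker_\ZZ(A)\cap\NN^d=\{0\}$.
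Diaconis and Sturmfels~\cite{DS98} proposed to produce them by a random
walk. Given a finite set of moves $\cM\subset\ker_\ZZ(A)$, the
\emph{simple walk} draws $m\in\pm\cM$ uniformly and passes from $u$ to
$u+m$ if this point is in the fiber; otherwise it stays at $u$. The
underlying graph is the \emph{fiber graph} $\fiber{A}{b}(\cM)$, and
$\cM$ is a \emph{Markov basis} for $A$ if all these graphs are
connected. We measure the speed of the walk by its \emph{absolute
spectral gap} $\gamma_*$, which is one minus the second largest
eigenvalue modulus. A sequence of fiber graphs with $n_i$ nodes is an
\emph{expander} if $1/\gamma_*$ is bounded, and it is \emph{rapidly
mixing} if $1/\gamma_*$ is bounded by a polynomial in $\log n_i$.

For two-way tables and for nearest-neighbour walks in convex sets,
convergence rates that are quadratic in the diameter were found
in~\cite{DSC95,DSC96,Virag}. For a general matrix and a fixed Markov
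basis, Windisch~\cite[Theorem~1.1]{Windisch} proved that
$(\fiber{A}{b_i}(\cM))_{i\in\NN}$ is no expander if $(b_i)_{i\in\NN}$
is \emph{dominated}, a condition modelled on rays $b_i=ib$. He also
excluded rapid mixing if, in addition, the fibers grow at most
polynomially in $i$. His proof gives $\gamma_*\le C/i$ along a
subsequence. Stanley and Windisch~\cite{SW} showed afterwards that the
diameter is linear along rays. Expanders on fibers have been built from
zig-zag products~\cite{Engstrom}, from heat-bath walks, which use all
multiples of the moves~\cite{SW}, and by adding so many moves that the
fiber graph becomes complete~\cite[Section~4]{Windisch}. The last
construction uses at least as many moves as the fiber has elements.

In this paper, we determine how much can be gained by adding a
prescribed number of moves. The answer depends on the shape of the
fiber through one length. For $L\in\NN_{\ge1}$ and $k\in\NN$, let
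\begin{align*}
V_b(L)&:=\max_{z\in\ZZ^d}|\fiber{A}{b}\cap(z+[L]^d)|,\\
L_k(b)&:=\min\{L\in\NN_{\ge1}: L^k\,V_b(L)\ge|\fiber{A}{b}|\}.
\end{align*}

\begin{thm}\label{t:Main}
Let $\cM$ be a Markov basis for $A$. There are $c,C>0$ and $k_0\in\NN$,
depending only on $A$ and $\cM$, such that the following holds for all
$b$ with $|\fiber{A}{b}|\ge2$ and all $k\in\NN$.
\begin{enumerate}
\item[(a)] Every $\cN\subset\ker_\ZZ(A)$ with $|\cN|\le k$ satisfies
\[
\gamma_*(\fiber{A}{b}(\cM\cup\cN))\le C\cdot L_k(b)^{-2}.
\]
\item[(b)] If $k=0$ or $k\ge k_0$, then some $\cN\subset\ker_\ZZ(A)$
with $|\cN|\le k$ satisfies
\[
\gamma_*(\fiber{A}{b}(\cM\cup\cN))\ge c\cdot L_k(b)^{-2}.
\]
\end{enumerate}
\end{thm}

The case $k=0$ is the setting of~\cite[Theorem~1.1]{Windisch}. Here
$L_0(b)$ has the order of the diameter of the fiber graph, so both
hypotheses on $(b_i)_{i\in\NN}$ can be replaced by the assumption that
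the fibers are unbounded in size. Along a ray of $s$-dimensional
polytopes, the best gap has order $i^{-2s/(k+s)}$ for $k=0$ and for
$k\ge k_0$ (Example~\ref{ex:Rays}). For $0<k<k_0$ we do not determine
the best gap, and the conclusion of (b) can fail in this range
(Example~\ref{ex:SmallK}). Since the constants do not depend on $k$,
the number of moves may grow with the fiber. This locates the point at
which slow mixing ends.

\begin{cor}\label{c:Thresholds}
Let $\cM$ be a Markov basis for $A$, let $k_i\in\NN$, and let
$(b_i)_{i\in\NN}$ be any sequence with
$2\le n_i:=|\fiber{A}{b_i}|\to\infty$. Sets $\cN_i\subset\ker_\ZZ(A)$
with $|\cN_i|\le k_i$ can be chosen so that
$(\fiber{A}{b_i}(\cM\cup\cN_i))_{i\in\NN}$ is
\begin{enumerate}
\item[(a)] an expander if and only if $k_i=\Omega(\log n_i)$;
\item[(b)] rapidly mixing if and only if
$k_i=\Omega(\log n_i/\log\log n_i)$.
\end{enumerate}
\end{cor}

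That so many moves are needed is not a feature of fixed dimension, of
convexity, or of the simple walk.

\begin{thm}\label{t:Universal}
Let $\cF,\cM\subset\ZZ^d$ be finite with $|\cF|\ge2$ and
$\cM\ne\emptyset$. Consider a Markov chain on $\cF$ that is reversible
for a positive distribution $\mu$ and whose non-zero increments lie in
$\pm\cM$. Its second largest eigenvalue satisfies
\[
1-\lambda_2\le\pi^2\Big(2\max_{x\in\cF}\mu(x)\Big)^{2/|\cM|}.
\]
\end{thm}

The closest results of this kind concern groups. Alon and
Roichman~\cite{AR} showed that $\mathcal O(\log|G|)$ random elements of
a finite group $G$ give an expander. Extending work of
Hough~\cite{Hough}, Hermon and Olesker-Taylor~\cite[Theorem~D]{HOT}
proved that $k$ generators of a finite abelian group $G$ give a gap of
$\mathcal O(|G|^{-2/k})$, and that random generators attain this order
when $k$ is large compared with the rank of $G$; see also~\cite{FMT}.
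We take two ideas from~\cite{HOT}: a comparison with the Dirichlet
eigenvalue of a box, and a union bound in which characters are grouped
by their arithmetic type. Unlike a group, a fiber has a boundary at
which moves are rejected, and its widths can have very different
orders. Section~\ref{s:Construct} deals with this by two kinds of
moves. A few long moves carry every point to the middle of the fiber,
and there a cut-off function makes Fourier analysis available for the
short ones.

\subsection*{Conventions and Notation}
We write $\NN=\{0,1,\dots\}$, $[L]=\{1,\dots,L\}$ and $\TT=\RR/\ZZ$.
The distance from $\alpha\in\TT$ to $0$ is $\dz{\alpha}$, and
logarithms are natural. Except in Theorem~\ref{t:Universal} and
Proposition~\ref{p:Box}, we fix $A$, a Markov basis $\cM$ for $A$, and
a fiber $\cF=\fiber{A}{b}$ with $n\ge2$ elements, and we abbreviate
$V=V_b$ and $L_k=L_k(b)$. The lattice $\Lambda:=\ker_\ZZ(A)$ has rank
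$r\ge1$. The letters $c,C$ denote positive constants that may change
from line to line and depend only on $A$ and $\cM$. A projection onto
$\dim\cF$ suitable coordinates is injective on $\cF$. Hence
$1\le V(L)\le L^{\dim\cF}$, which gives
\begin{equation}\label{e:LkBounds}
L_k\ge n^{1/(k+\dim\cF)}\quad(k\ge0),\qquad
L_k\le\lceil n^{1/k}\rceil\quad(k\ge1).
\end{equation}

\section{Paths and boxes in fibers}\label{s:Geometry}

For $f:\cF\to\RR$, $v\in\Lambda$ and a non-empty finite set
$\cM'\subset\Lambda$, let
\[
D_v(f):=\sum_{x:\ x,\,x+v\in\cF}(f(x+v)-f(x))^2,\qquad
\cE_{\cM'}(f):=\sum_{m\in\pm\cM'}D_m(f).
\]
The simple walk on $\cF(\cM')$ is symmetric, with eigenvalues
$1=\lambda_1\ge\dots\ge\lambda_n$. Put $\gamma:=1-\lambda_2$, so that
$\gamma_*=\min\{\gamma,1+\lambda_n\}$. With
$\|f\|_2^2:=\sum_{x\in\cF}f(x)^2$, the variational principle reads
\begin{equation}\label{e:Rayleigh}
\gamma(\cF(\cM'))=\min\left\{\frac{\cE_{\cM'}(f)}{2\,|{\pm\cM'}|\,\|f\|_2^2}:
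f\ne0,\ \sum_{x\in\cF}f(x)=0\right\}.
\end{equation}

Write $z\sqsubseteq v$ if $z_iv_i\ge0$ and $|z_i|\le|v_i|$ for all $i$.
If $x,x+v\in\cF$ and $z\in\Lambda$ satisfies $z\sqsubseteq v$, then
$x+z\in\cF$. The \emph{Graver basis} $\cG$ is the finite set of
$\sqsubseteq$-minimal elements of $\Lambda\setminus\{0\}$. Every
$v\in\Lambda$ can be written as
\begin{equation}\label{e:Conformal}
v=\sum_{g\in\cG,\ g\sqsubseteq v}\nu_g\,g\qquad\text{with }\nu_g\in\NN,
\end{equation}
see~\cite[Chapter~3]{DHK}. The paths in the next lemma are those
of~\cite[Proposition~3.7]{SW}, and the rounding is familiar from
proximity theorems in integer programming~\cite{CGST}.

\begin{lemma}\label{l:Graver}
Let $v\in\Lambda$.
\begin{enumerate}
\item[(a)] For all $f:\cF\to\RR$, we have
$D_v(f)\le C\|v\|_\infty^2\,\cE_\cM(f)$.
\item[(b)] For every $S\in\NN_{\ge1}$, there are $q,v'\in\Lambda$ with
$v=Sq+v'$, $Sq\sqsubseteq v$, $v'\sqsubseteq v$ and
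$\|v'\|_\infty\le C(S-1)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $g=g^+-g^-\in\cG$, fix a path from $g^-$ to $g^+$ in
$\fiber{A}{Ag^+}(\cM)$. If $y,y+g\in\cF$, then $y-g^-\in\NN^d$, and the
translate of this path by $y-g^-$ joins $y$ to $y+g$ in $\cF(\cM)$.
Concatenate these paths along~\eqref{e:Conformal}, which has at most
$\|v\|_1$ summands counted with multiplicity. We obtain
$m_1,\dots,m_\ell\in\pm\cM$ with $\ell\le C\|v\|_\infty$, depending only
on $v$, which lead from $x$ to $x+v$ inside $\cF$ whenever
$x,x+v\in\cF$. By the Cauchy--Schwarz inequality,
$D_v(f)\le\ell\sum_jD_{m_j}(f)\le\ell^2\cE_\cM(f)$. For (b), take
$q:=\sum_g\lfloor\nu_g/S\rfloor g$.
\end{proof}

The \emph{widths} of $\cF$ are $w_i:=1+\max_{x,y\in\cF}(x_i-y_i)$ for
$i\in[d]$. Let $W:=\max_iw_i-1\ge1$, so that $L_0=W+1$. The paths just
constructed show that the diameter of $\cF(\cM)$ is at most $CW$, and
it is clearly at least $cW$. Define
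\[
\|z\|_w:=\max_{i\in[d]}\frac{|z_i|}{w_i},\qquad
B(t):=\{z\in\Lambda:\|z\|_w\le t\}.
\]
Then $\cF-\cF\subseteq B(1)$. Every fiber, however thin, is comparable
to a box in the following sense.

\begin{lemma}\label{l:Shape}
There are $\kappa\ge1$ and $\rho\in(0,1]$, depending only on $A$, with
the following properties.
\begin{enumerate}
\item[(a)] There are a basis $a_1,\dots,a_r$ of $\Lambda$ with
$\|a_l\|_\infty\le\kappa$ and integers $N_1,\dots,N_r\ge1$ such that
every $z=\sum_lt_la_l\in\Lambda$ satisfies
\[
\|z\|_w\le\kappa\max_l\frac{|t_l|}{N_l}\qquad\text{and}\qquad
|t_l|\le\kappa\min\{N_l\|z\|_w,\|z\|_\infty\}.
\]
\item[(b)] There is $o\in\cF$ with $o+B(3\rho)\subseteq\cF$.
\item[(c)] We have
$c\prod_lN_l\le|B(\rho)|\le n\le|B(1)|\le C\prod_lN_l$.
\item[(d)] For $k\in\NN$ and real $T\ge L_k$, we have
$\prod_l\lceil N_l/T\rceil\le CL_k^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
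(a) For each of the $d!$ orderings of the coordinates, fix a basis of
$\Lambda$ in echelon form. Use an ordering with $w_1\le\dots\le w_d$.
Let $i_1<\dots<i_r$ be the positions of the first non-zero entries of
$a_1,\dots,a_r$, and put $N_l:=w_{i_l}$. Then
$\|a_l\|_w\le\|a_l\|_\infty/N_l$, which gives the first inequality. By
triangularity, $t_l$ is a fixed linear combination of
$z_{i_1},\dots,z_{i_l}$. Each of these has modulus at most
$\min\{N_l\|z\|_w,\|z\|_\infty\}$, which gives the second.

(b) Fix $u\in\cF$, and let $u^{(i)}\in\cF$ maximize the $i$-th
coordinate, so that $u^{(i)}_i\ge w_i-1$. Apply
Lemma~\ref{l:Graver}(b) to $u^{(i)}-u$ with $S=d$. This gives
$q^{(i)}\in\Lambda$ such that $u+dq^{(i)}\in\cF$ and
$(u+dq^{(i)})_i\ge w_i-C_1$, where $C_1\ge1$ depends only on $A$. The
average $o:=u+\sum_iq^{(i)}$ of these $d$ points is integral. Hence
$o\in\cF$ and $o_i\ge(w_i-C_1)/d$. Put $\rho:=1/(6dC_1)$ and let
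$z\in B(3\rho)$. If $w_i\ge2C_1$, then $|z_i|\le w_i/(2d)\le o_i$. If
$w_i<2C_1$, then $|z_i|<1$, so $z_i=0$. Thus $o+z\in\cF$.

(c) The middle inequalities follow from (b) and from
$\cF-o\subseteq B(1)$. By (a), we have
$|B(\rho)|\ge\prod_l(2\lfloor\rho N_l/\kappa\rfloor+1)$ and
$|B(1)|\le\prod_l(2\kappa N_l+1)$.

(d) The difference of two points of $\cF\cap(z+[L]^d)$ has coefficients
$|t_l|\le\kappa\min\{N_l,L\}$. Hence $V(L)\le C\prod_l\min\{N_l,L\}$,
and by (c),
\[
\prod_l\lceil N_l/T\rceil\le2^r\prod_l\frac{N_l}{\min\{N_l,L_k\}}
\le\frac{Cn}{V(L_k)}\le CL_k^k.\qedhere
\]
\end{proof}

We keep this notation from now on and call $U:=o+B(\rho)$ the
\emph{core} of $\cF$. The next lemma shows that negative eigenvalues
can be ignored.

\begin{lemma}\label{l:Negative}
Let $\cM'\subset\Lambda$ be finite and non-empty, and let $\zeta$ be
the average of $\min\{1,\|m\|_\infty/W\}^2$ over $m\in\pm\cM'$. The
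simple walk on $\cF(\cM')$ satisfies $\gamma\le C\zeta$ and
$1+\lambda_n\ge\zeta/2$. In particular, $\gamma_*\ge c\gamma$.
\end{lemma}
\begin{proof}
Choose $x,y\in\cF$ and $i$ with $x_i-y_i=W$, and let $f$ be the $i$-th
coordinate minus its mean on $\cF$. We claim that
$\|f\|_2^2\ge cnW^2$. Lemma~\ref{l:Graver}(b), applied to $x-y$ with
$S=\lceil1/\rho\rceil$, gives $q\in B(\rho)$ with $q_i\ge W/S-C$. As
$U+q\subseteq\cF$,
\[
|U|\,q_i^2=\sum_{u\in U}(f(u+q)-f(u))^2\le4\|f\|_2^2.
\]
Since $|U|\ge cn$, the claim holds when $W$ exceeds a constant.
Otherwise $n\le(W+1)^d$ is bounded, and the claim follows from
$f(x)^2+f(y)^2\ge W^2/2$. Now $D_m(f)\le n\min\{W,\|m\|_\infty\}^2$,
and~\eqref{e:Rayleigh} gives $\gamma\le C\zeta$.

The transition matrix is the average, over $m\in\pm\cM'$, of the
transition matrices $P_m$ of the simple walks on $\cF(\{m\})$. So it
suffices to show that the eigenvalues of $I+P_m$ are at least
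$\frac12\min\{1,\|m\|_\infty/W\}^2$. This is clear for $m=0$. For
$m\ne0$, the graph $\cF(\{m\})$ is a disjoint union of paths with loops
at their ends. On a path with $p$ nodes, the least eigenvalue of
$I+P_m$ is $1-\cos(\pi/p)\ge2/p^2$. Finally,
$(p-1)\|m\|_\infty\le W$, so $p=1$ or $p\le2W/\|m\|_\infty$.
\end{proof}

\begin{prop}\label{p:Fixed}
We have $cL_0^{-2}\le\gamma_*(\cF(\cM))\le CL_0^{-2}$.
\end{prop}
\begin{proof}
The upper bound is Lemma~\ref{l:Negative} for $\cM'=\cM$. If $f$ has
sum zero, then Lemmas~\ref{l:Graver}(a) and~\ref{l:Shape}(c) give
\[
2n\|f\|_2^2=\sum_{v\in\cF-\cF}D_v(f)\le C|B(1)|W^2\cE_\cM(f)
\le CnW^2\cE_\cM(f).
\]
The lower bound follows from~\eqref{e:Rayleigh} and
Lemma~\ref{l:Negative}.
\end{proof}

\section{Mixing with few moves}\label{s:Upper}

Linear test functions give little information once the moves are long.
Instead, we map the ground state of a box into $\ZZ^d$ and average over
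all of its translates. Only the commutativity of the moves is used.

\begin{prop}\label{p:Box}
Let $\cF\subset\ZZ^d$ be finite, and let $P$ be a transition matrix on
$\cF$ that is reversible for a positive distribution $\mu$. Let
$v_1,\dots,v_s\in\ZZ^d$, let $K,L\in\NN_{\ge1}$, and put
$Z:=\{\sum_jt_jv_j:t\in[L]^s\}$. Suppose that $y-x$ is a sum of at most
$K$ vectors from $\{\pm v_1,\dots,\pm v_s\}$ whenever $P(x,y)>0$, and
that $\mu(\cF\cap(z+Z))\le1/2$ for all $z\in\ZZ^d$. Then
\[
1-\lambda_2(P)\le\frac{\pi^2K^2}{(L+1)^2}.
\]
\end{prop}
\begin{proof}
Let $\varphi\in\ell^2(\ZZ)$ be the unit vector that is proportional to
$\sin(\pi t/(L+1))$ on $[L]$ and vanishes elsewhere. Then
\[
\|\varphi(\cdot+1)-\varphi\|_2^2=2-2\cos\frac{\pi}{L+1}
\le\frac{\pi^2}{(L+1)^2}.
\]
Put $\Phi(t):=\prod_j\varphi(t_j)$ for $t\in\ZZ^s$, and define
$\psi\in\ell^2(\ZZ^d)$ by
\[
\psi(x):=\Big(\sum_{t:\ \sum_jt_jv_j=x}\Phi(t)^2\Big)^{1/2}.
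\]
This is a unit vector supported on $Z$. The reverse triangle inequality,
applied for each $x$, gives
$\|\psi(\cdot+v_j)-\psi\|_2\le\|\Phi(\cdot+e_j)-\Phi\|_2\le\pi/(L+1)$.
For $z\in\ZZ^d$ and $x\in\cF$, let $f_z(x):=\psi(x-z)$. Then
$\sum_zf_z(x)^2=1$, and $P(x,y)>0$ implies
$\sum_z(f_z(x)-f_z(y))^2\le\pi^2K^2/(L+1)^2$. The support of $f_z$ has
measure at most $1/2$, so
$\operatorname{Var}_\mu(f_z)\ge\frac12\sum_x\mu(x)f_z(x)^2$ by the
Cauchy--Schwarz inequality. The variational principle gives
\[
\frac{1-\lambda_2(P)}2\sum_x\mu(x)f_z(x)^2\le
\frac12\sum_{x,y}\mu(x)P(x,y)(f_z(x)-f_z(y))^2,
\]
and it remains to sum over $z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Universal}]
Let $L:=\lfloor(2\max_x\mu(x))^{-1/|\cM|}\rfloor$. If $L=0$, then the
asserted bound exceeds $2$. Otherwise apply Proposition~\ref{p:Box} to
the elements of $\cM$ with $K=1$, noting that $|Z|\le L^{|\cM|}$.
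\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Main}(a)]
By Proposition~\ref{p:Fixed}, we may assume $k\ge1$. We may also assume
$L_k\ge3$, since $\gamma_*\le1$. Let $v_1,\dots,v_s$ be the unit
vectors of $\ZZ^d$ together with the elements of $\cN$. Put
$K:=\max_{m\in\cM}\|m\|_1$ and $L:=\lfloor(L_k-1)/2\rfloor$. A
translate of $Z$ is a union of at most $L^k$ translates of $[L]^d$.
Since $2L<L_k$, it contains at most
\[
L^kV(L)\le2^{-k}(2L)^kV(2L)<n/2
\]
points of $\cF$. As $L+1\ge L_k/2$, Proposition~\ref{p:Box} yields
$\gamma_*\le\gamma\le4\pi^2K^2L_k^{-2}$.
\end{proof}

\section{Constructing optimal moves on fibers}\label{s:Construct}

The new moves are random perturbations of a deterministic list. To
analyse them, we need to know how strongly an arithmetic progression
can concentrate in $\TT$. For $h\in\NN_{\ge1}$, $\eta>0$ and
$\alpha\in\TT$, let
\[
\phi_{h,\eta}(\alpha):=\frac1h\max_{a\in\TT}
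|\{t\in\{0,\dots,h-1\}:\dz{t\alpha+a}\le\eta\}|.
\]
Part (b) below is a form of a classical lemma that goes back to
Vinogradov; compare~\cite[Lemma~3.2]{GT}.

\begin{lemma}\label{l:Progression}
\leavevmode
\begin{enumerate}
\item[(a)] If $h\ge2$ and $8\eta<\min\{h\dz\alpha,1\}$, then
$\phi_{h,\eta}(\alpha)\le2/3$.
\item[(b)] If $\phi_{h,\eta}(\alpha)\ge\sigma\ge\max\{8\eta,2/h\}$,
then $\alpha$ is within $16\eta/(\sigma h)$ of a rational number with
denominator at most $2/\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose $a$ attaining the maximum, and let
$E\subseteq\{0,\dots,h-1\}$ be the corresponding set.

(a) Let
$p:=\min\{\lfloor h/2\rfloor,\lfloor1/(2\dz\alpha)\rfloor\}\ge1$. Then
\[
\dz{p\alpha}=p\dz\alpha\ge\min\{h\dz\alpha/3,1/4\}>2\eta,
\]
so no two elements of $E$ differ by $p$. Each residue class modulo $p$
has at least two elements in $\{0,\dots,h-1\}$, and hence at most two
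thirds of them lie in $E$.

(b) As $|E|\ge\sigma h\ge2$, two elements of $E$ differ by some $p$
with $1\le p\le2/\sigma$. Then $\nu:=\dz{p\alpha}\le2\eta$, and we may
assume $\nu>0$. On each residue class modulo $p$, the values
$t\alpha+a$ lift to a real progression with difference $\pm\nu$ that
spans an interval of length at most $\nu h/p$. Since $\eta\le1/8$, at
most $\nu h/p+2$ integers are within $\eta$ of this interval. Each of
them is within $\eta$ of at most $2\eta/\nu+1\le4\eta/\nu$ terms.
Therefore $\sigma h\le4\eta h+8p\eta/\nu$. Using $4\eta\le\sigma/2$, we
obtain $\nu/p\le16\eta/(\sigma h)$.
\end{proof}

We identify $\theta\in\TT^r$ with the homomorphism $\Lambda\to\TT$
that sends $a_l$ to $\theta_l$, and we put
$\|\theta\|_*:=\max_lN_l\dz{\theta_l}$. By Lemma~\ref{l:Shape}(a),
\begin{equation}\label{e:Duality}
\dz{\theta(z)}\le r\kappa\|z\|_w\|\theta\|_*\qquad(z\in\Lambda).
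\end{equation}
The construction has a parameter $R$, which is fixed only at the end of
this section. Until then, \emph{the constants $c,C$ do not depend on
$R$}.

\begin{prop}\label{p:Moves}
Let $R\ge5r^2\kappa^2$ be an integer and let $H:=(2R)^d$. There are
integers $k_0,n_0\ge1$, depending only on $A$ and $R$, such that the
following holds. If $n\ge n_0$, $k_0\le k\le k_0+\log n$ and
$T:=600r\kappa RL_k$, then there are distinct
$m_1,\dots,m_k\in\Lambda$ with these properties.
\begin{enumerate}
\item[(i)] We have $\frac{T^2}k\sum_j\|m_j\|_w^2\le16r^2\kappa^2$.
\item[(ii)] There is $S\in\NN_{\ge1}$ with $(S-1)^2\le HT^2/k$ such
that, for each $q\in B(1/S)$, at least $kS^2/(2HT^2)$ indices $j$
satisfy $\|m_j-q\|_w\le2/(RS)$.
\item[(iii)] With $\omega_l:=\min\{N_l,T/\sqrt k\}$, every
$\theta\in\TT^r$ satisfies
\[
Q(\theta):=\sum_{l=1}^r\omega_l^2\dz{\theta_l}^2+
\frac{T^2}k\sum_{j=1}^k\dz{\theta(m_j)}^2\ge c\min\{R,\|\theta\|_*\}^2.
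\]
\end{enumerate}
\end{prop}
\begin{proof}
We require $k_0>3r$ and $k_0\ge16\kappa^2R^2H$, and we enlarge $k_0$
once more in Step~4. Let $h_l:=\lceil N_l/T\rceil$. Call $l\in[r]$
\emph{wide} if $N_l>T$, and \emph{narrow} otherwise. For wide $l$ we
have $2\le h_l\le2N_l/T$, and for narrow $l$ we have $h_l=1$.

\smallskip
\emph{Step 1: the moves.} Let $S:=\lceil T\sqrt{H/k}\rceil$. Then
$(S-1)^2\le HT^2/k\le S^2$ and
\begin{equation}\label{e:SoverT}
S/T\le\sqrt{H/k}+1/T\le1/(2\kappa R).
\end{equation}
Cut $\{x\in\RR^d:\|x\|_w\le1/S\}$ into $H$ boxes of
$\|\cdot\|_w$-diameter $1/(RS)$. Select a point of $\Lambda$ from each
box that contains one. Form a list $p_1,\dots,p_k$ consisting of
\begin{itemize}
\item $\lfloor kS^2/(HT^2)\rfloor$ copies of each selected point;
\item for each $l\in[r]$, exactly
$k_l:=\lfloor\frac k{2r}\min\{1,N_l/T\}^2\rfloor$ \emph{entries of type
$l$}, equal to $2rh_la_l$ if $l$ is wide and to $a_l$ if $l$ is narrow;
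\item zeros in the remaining places.
\end{itemize}
This is possible because the first group has at most
$kS^2/T^2\le k/4$ entries and the second has at most $k/2$. Let
\[
m_j:=p_j+\xi_j,\qquad\xi_j:=\sum_l\xi_{jl}a_l,
\]
where the $\xi_{jl}$ are independent and uniform on
$\{0,\dots,h_l-1\}$. By Lemma~\ref{l:Shape}(a) and~\eqref{e:SoverT},
$\|\xi_j\|_w\le\kappa/T\le1/(RS)$. So the first group ensures (ii) for
every outcome. That group contributes at most $1$ to
$\frac{T^2}k\sum_j\|p_j\|_w^2$. The entries of type $l$ contribute at
most $8r\kappa^2$, since their norm is at most $4r\kappa/T$ for wide
$l$ and at most $\kappa/N_l$ for narrow $l$. The total is at most
$9r^2\kappa^2$, and Minkowski's inequality gives (i) for every outcome.

\smallskip
\emph{Step 2: low frequencies.} Let $\beta=\beta(\theta)$ be the
maximum of $h_l\dz{\theta_l}$ over all wide $l$, or $0$ if no index is
wide. We show that, for every outcome,
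\begin{equation}\label{e:Low}
\beta(\theta)\le1/(4r)\quad\Longrightarrow\quad
\|\theta\|_*^2\le CQ(\theta).
\end{equation}
Note that $\dz{\theta(\xi_j)}\le r\beta$ for all $j$. If the maximum
$\beta$ is attained at the wide index $l$, then
$\dz{\theta(2rh_la_l)}=2r\beta$. So the $k_l\ge k/(4r)$ moves of type
$l$ satisfy $\dz{\theta(m_j)}\ge r\beta$. Hence
$T^2\beta^2\le4Q(\theta)$, which is trivially true if no index is wide.
For every wide $l$, it follows that
$N_l^2\dz{\theta_l}^2\le T^2\beta^2\le4Q(\theta)$.

Let $l$ be narrow. If $k_l=0$, then $N_l^2\le2r\omega_l^2$, and so
$N_l^2\dz{\theta_l}^2\le2rQ(\theta)$. Otherwise
$k_l\ge kN_l^2/(4rT^2)$. Each move of type $l$ satisfies
$\dz{\theta_l}\le\dz{\theta(m_j)}+r\beta$, and thus
\[
\frac{N_l^2}{4r}\dz{\theta_l}^2\le\frac{T^2}k\,k_l\dz{\theta_l}^2
\le2Q(\theta)+2r^2T^2\beta^2\le CQ(\theta).
\]
This proves~\eqref{e:Low}. Therefore (iii) holds for each outcome in
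which
\begin{equation}\label{e:High}
Q(\theta)>R^2\quad\text{for all $\theta$ with }\beta(\theta)>1/(4r).
\end{equation}

\smallskip
\emph{Step 3: passing to finitely many frequencies.} The function
$\sqrt Q$ is subadditive, and (i) and~\eqref{e:Duality} give
$\sqrt{Q(\theta)}\le5r^2\kappa^2\|\theta\|_*\le R\|\theta\|_*$.
Rounding each $\theta_l$ to the nearest multiple of $1/N_l$ thus
changes $\sqrt Q$ by at most $R/2$. It changes $\beta$ by at most
$1/T\le1/(8r)$. Define the deterministic set
\[
\Theta:=\{\theta\in\TT^r:\beta(\theta)\ge1/(8r),\
N_l\theta_l=0\text{ and }\omega_l\dz{\theta_l}\le2R\text{ for all }l\}
\]
and let $\eta:=2R/T\le1/(300rL_k)$. If~\eqref{e:High} fails, then some
$\theta\in\Theta$ satisfies
\begin{equation}\label{e:Bad}
\sum_j\dz{\theta(m_j)}^2\le k\eta^2.
\end{equation}

Put $\phi(\theta):=\min_l\phi_{h_l,\eta}(\theta_l)$ and
$X:=(260R\sqrt k)^r$. We claim that
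\begin{equation}\label{e:Count}
|\Theta|\le CXL_k^k,\qquad
|\{\theta\in\Theta:\phi(\theta)\ge\sigma\}|\le X\sigma^{-3r}
\quad(8\eta\le\sigma\le1).
\end{equation}
On $\Theta$, the coordinate $\theta_l$ takes at most
$1+4RN_l/\omega_l\le5R\sqrt k\,h_l$ values. So the first bound follows
from Lemma~\ref{l:Shape}(d). Now restrict to $\phi(\theta)\ge\sigma$.
If $\sigma h_l<2$, then $\theta_l$ takes at most $10R\sqrt k/\sigma$
values. Otherwise Lemma~\ref{l:Progression}(b) places $\theta_l$ within
$16\eta/(\sigma h_l)\le32R/(\sigma N_l)$ of one of at most $4/\sigma^2$
rational points of $\TT$. This leaves at most
$4\sigma^{-2}(1+64R/\sigma)\le260R\sigma^{-3}$ values, and the second
bound follows.

\smallskip
\emph{Step 4: the union bound.} Fix $\theta\in\Theta$ and let
$b_\theta$ be the probability of~\eqref{e:Bad}. We bound it in two
ways. Conditioning on all but one of $\xi_{j1},\dots,\xi_{jr}$ shows
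that $\theta(m_j)$ lies in any given arc of length $2\eta$ with
probability at most $\phi(\theta)$. Hence
\[
\mathbb E\exp\big(-\dz{\theta(m_j)}^2/\eta^2\big)\le
\phi(\theta)\Big(1+2\sum_{s\ge1}e^{-(2s-1)^2}\Big)\le2\phi(\theta).
\]
Independence and Markov's inequality give
$b_\theta\le(2e\phi(\theta))^k\le(6\phi(\theta))^k$.

Next, let $\delta:=1/(100r)$. Since $\beta(\theta)\ge1/(8r)$,
Lemma~\ref{l:Progression}(a) gives
$\phi_{h_l,\delta}(\theta_l)\le2/3$ for some wide $l$. So each of the
$k$ independent events $\dz{\theta(m_j)}>\delta$ has probability at
least $1/3$. Under~\eqref{e:Bad}, at most $k\eta^2/\delta^2\le k/6$ of
them occur. By Hoeffding's inequality, $b_\theta\le e^{-k/18}$.

We use the second bound if $\phi(\theta)\ge1/16$ and the first bound
otherwise. If $16\eta\le\phi(\theta)<1/16$, then
$2^{-s-1}\le\phi(\theta)<2^{-s}$ for some $s\ge4$ with
$2^{-s-1}\ge8\eta$. Thus~\eqref{e:Count} yields
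\[
\sum_{\theta\in\Theta}b_\theta\le X\,16^{3r}e^{-k/18}
+X\sum_{s\ge4}2^{3r(s+1)}(6\cdot2^{-s})^k+CX(96\eta L_k)^k,
\]
where the last term accounts for $\phi(\theta)<16\eta$. Since $k>3r$
and $96\eta L_k\le1/2$, the right-hand side is at most
$C(R\sqrt k)^re^{-k/18}$. We take $k_0$ so large that this is at most
$1/4$ for all $k\ge k_0$.

\smallskip
\emph{Step 5: distinctness.} For $i\ne j$, the probability that
$m_i=m_j$ is at most
\[
\prod_lh_l^{-1}\le CT^r/n\le CR^rn^{-2/3},
\]
by Lemma~\ref{l:Shape}(c), by~\eqref{e:LkBounds} and because $k>3r$.
As $k\le k_0+\log n$, we can choose $n_0$ so that the moves are
distinct with probability at least $3/4$. With probability at least
$1/2$, they then have all the required properties.
\end{proof}

It remains to turn these properties into a Poincar\'e inequality on
$\cF$. Property (iii) controls small translations of the core, and
property (ii) joins every point to the core up to one such translation.

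\begin{proof}[Proof of Theorem~\ref{t:Main}(b)]
The case $k=0$ is Proposition~\ref{p:Fixed}. Let
$R\ge\max\{5r^2\kappa^2,2/\rho\}$ be an integer, and suppose first that
$n$ and $k$ are as in Proposition~\ref{p:Moves}. Put
$\cN:=\{m_1,\dots,m_k\}$. Let $f:\cF\to\RR$ have sum zero, and write
$\cE:=\cE_{\cM\cup\cN}(f)$. Then $\cE_\cM(f)\le\cE$, and
$\sum_jD_{m_j}(f)\le\cE$ because the $m_j$ are distinct.

\smallskip
\emph{Small translations of the core.} On $o+\Lambda$, define
\[
\chi(x):=\min\{1,\max\{0,3-\|x-o\|_w/\rho\}\}.
\]
This function equals $1$ on $o+B(2\rho)$, vanishes outside $\cF$, and
satisfies $|\chi(x+z)-\chi(x)|\le\|z\|_w/\rho$. Let $g:=\chi f$,
extended by zero to $o+\Lambda$. For $z\in\Lambda$, we have
\begin{equation}\label{e:Cutoff}
\Delta_z:=\sum_{x\in o+\Lambda}(g(x+z)-g(x))^2
\le2D_z(f)+C\|z\|_w^2\|f\|_2^2.
\end{equation}
Indeed, if $x,x+z\in\cF$, then
$|g(x+z)-g(x)|\le|f(x+z)-f(x)|+\|z\|_w|f(x)|/\rho$. If exactly one of
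the two points, say $x'$, lies in $\cF$, then $\chi$ vanishes at the
other, and the difference is at most $\|z\|_w|f(x')|/\rho$.

Let $y\in B(2/R)$. By~\eqref{e:Duality} and (iii), every $\theta$
satisfies
\[
\dz{\theta(y)}^2\le\min\{1/2,\,2r\kappa\|\theta\|_*/R\}^2
\le CR^{-2}Q(\theta).
\]
By Parseval's identity,
$\Delta_z=\int_{\TT^r}4\sin^2(\pi\theta(z))|\hat g(\theta)|^2\,d\theta$.
Moreover, $2\dz\alpha\le|\sin\pi\alpha|\le\pi\dz\alpha$. Integrating
the last display against $|\hat g|^2$ therefore gives
\[
\Delta_y\le\frac C{R^2}\Big(\sum_l\omega_l^2\Delta_{a_l}
+\frac{T^2}k\sum_j\Delta_{m_j}\Big).
\]
We insert~\eqref{e:Cutoff} on the right. For the first sum, we use
$\omega_l\|a_l\|_w\le\kappa$ and
$\omega_l^2D_{a_l}(f)\le CT^2\cE/k$, which follows from
Lemma~\ref{l:Graver}(a). For the second sum, we use (i). Since
$2/R\le\rho$, we have $g=f$ on both $U$ and $U+y$. Hence, for all
$y\in B(2/R)$,
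\begin{equation}\label{e:Small}
\sum_{u\in U}(f(u+y)-f(u))^2\le
\frac C{R^2}\Big(\frac{T^2}k\cE+\|f\|_2^2\Big).
\end{equation}

\smallskip
\emph{Reaching the core.} Let $v\in B(1)$, and put
\[
\cF_v:=\{x\in\cF:x+v\in U\},\qquad
I_v:=\sum_{x\in\cF_v}(f(x+v)-f(x))^2.
\]
With $S$ from (ii), write $v=Sq+v'$ as in Lemma~\ref{l:Graver}(b). Then
$q\in B(1/S)$. Let $J$ be the set of indices that (ii) provides for
$q$. For $j\in J$, we have $y_j:=S(m_j-q)\in B(2/R)$. From
$x\in\cF_v$, we follow the route
\[
x\ \to\ x+v'\ \to\ x+v'+Sm_j=x+v+y_j\ \to\ x+v.
\]
The second point lies in $\cF$ because $v'\sqsubseteq v$. The third
lies in $o+B(2\rho)\subseteq\cF$. By convexity, $x+v'+tm_j\in\cF$ for
$t=0,\dots,S$. The Cauchy--Schwarz inequality now gives
\[
I_v\le3D_{v'}(f)+3S^2D_{m_j}(f)+3\sum_{u\in U}(f(u+y_j)-f(u))^2.
\]
We average over $j\in J$. By Lemma~\ref{l:Graver} and (ii),
\[
D_{v'}(f)\le C(S-1)^2\cE\le\frac{CHT^2}k\cE,\qquad
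\frac{S^2}{|J|}\sum_{j\in J}D_{m_j}(f)\le\frac{2HT^2}k\cE.
\]
Together with~\eqref{e:Small}, this shows that
$I_v\le C(HT^2\cE/k+R^{-2}\|f\|_2^2)$.

\smallskip
\emph{Choice of $R$.} Since $U-\cF\subseteq B(1)$ and $f$ has sum zero,
\[
\sum_{v\in B(1)}I_v=\sum_{u\in U}\sum_{x\in\cF}(f(u)-f(x))^2
\ge|U|\,\|f\|_2^2.
\]
By Lemma~\ref{l:Shape}(c), $|B(1)|\le C|U|$. So there is $C_2$,
depending only on $A$ and $\cM$, with
\[
\|f\|_2^2\le C_2\Big(\frac{HT^2}k\cE+\frac{\|f\|_2^2}{R^2}\Big).
\]
Fix $R$ as the least admissible integer with $R^2\ge2C_2$. Now $H$,
$k_0$, $n_0$ and $T/L_k$ depend only on $A$ and $\cM$, and
$\|f\|_2^2\le CL_k^2\cE/k$. As
$|{\pm(\cM\cup\cN)}|\le2(|\cM|+k)\le Ck$, formula~\eqref{e:Rayleigh}
gives $\gamma\ge cL_k^{-2}$. Lemma~\ref{l:Negative} gives the same
bound for $\gamma_*$.

\smallskip
\emph{The remaining cases.} As $L_k\ge1$, it suffices to reach
$\gamma_*\ge c$ in these cases. If $n<n_0$, then $W\le Cn_0$ because
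$\cF(\cM)$ is connected, and $\cN=\emptyset$ works by
Proposition~\ref{p:Fixed}. If $n\ge n_0$ and $k>k_0+\log n$, then we use
only $k':=k_0+\lfloor\log n\rfloor$ moves. Since $k'\ge\log n$, we have
$L_{k'}\le3$ by~\eqref{e:LkBounds}.
\end{proof}

\section{Scaling the right-hand side}

\begin{proof}[Proof of Corollary~\ref{c:Thresholds}]
By Theorem~\ref{t:Main}(a) and~\eqref{e:LkBounds}, every choice of
$\cN_i$ gives
\[
\log(1/\gamma_*)\ge\frac{2\log n_i}{k_i+d}-C.
\]
The left-hand side is $\mathcal O(1)$ for an expander and
$\mathcal O(\log\log n_i)$ for a rapidly mixing sequence. This proves
that the conditions are necessary. Conversely, either condition implies
$k_i\ge k_0$ for large $i$. Then Theorem~\ref{t:Main}(b)
and~\eqref{e:LkBounds} provide $\cN_i$ with
$1/\gamma_*\le Cn_i^{2/k_i}$. This is bounded in case (a), and bounded
by a power of $\log n_i$ in case (b). For the finitely many other $i$,
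the choice $\cN_i=\emptyset$ gives a positive gap.
\end{proof}

\begin{remark}
If $(b_i)_{i\in\NN}$ is dominated in the sense of~\cite{Windisch}, then
$\fiber{A}{b_i}$ contains a translate of $\fiber{A}{ib}$ for some $b$
whose polytope has positive dimension. Hence $n_i\to\infty$, and
\cite[Theorem~1.1]{Windisch} is contained in the case $k_i=0$ of
Corollary~\ref{c:Thresholds}. By Theorem~\ref{t:Universal}, the two
lower bounds in the corollary remain valid for the total number of
moves when the matrix and its size depend on $i$.
\end{remark}

\begin{example}\label{ex:Rays}
Suppose that $\fiber{A}{b}\ne\emptyset$ and that the polytope
$\{x\in\RR_{\ge0}^d:Ax=b\}$ has dimension $s\ge1$. In this example,
implied constants may also depend on $b$. The affine hull of the
polytope contains a lattice point, so $|\fiber{A}{ib}|=\Theta(i^s)$.
By~\eqref{e:LkBounds}, $L_k(ib)=\Omega(i^{s/(k+s)})$. On the other
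hand, $\fiber{A}{ib}$ is covered by $\mathcal O((1+i/L)^s)$ translates
of $[L]^d$, and by a single one if $L$ is a large multiple of $i$. The
number of translates is an upper bound for $|\fiber{A}{ib}|/V_{ib}(L)$,
so $L_k(ib)=\mathcal O(i^{s/(k+s)})$. For $k=0$, and uniformly for
$k\ge k_0$, we get
\[
\max_{|\cN|\le k}\gamma_*(\fiber{A}{ib}(\cM\cup\cN))
=\Theta\big(i^{-2s/(k+s)}\big).
\]
For $t\times t$ tables with all margins equal to $i$, where $t\ge2$ is
fixed, we have $s=(t-1)^2$. The expanders
of~\cite[Section~4]{Windisch} use order $i^{(t-1)^2}$ moves here,
whereas a list of $\mathcal O(\log i)$ moves suffices.
\end{example}

\begin{example}
For $A=(1,1)$ and $\cM=\{(1,-1)^T\}$, a fiber with $n$ elements has
$L_k=\lceil n^{1/(k+1)}\rceil$. For $k\ge k_0$, a set of at most $k+1$
moves therefore achieves $\gamma_*\ge cn^{-2/(k+1)}$, where $c$ and
$k_0$ are absolute. So for the uniform distribution and this many
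moves, Theorem~\ref{t:Universal} is sharp up to an absolute constant.
\end{example}

Our last example shows that the threshold $k_0$ in
Theorem~\ref{t:Main}(b) cannot be dropped, and that it has to depend on
$A$.

\begin{example}\label{ex:SmallK}
Let $A=(1,\dots,1)\in\ZZ^{1\times d}$ and $1\le k\le d-2$. For any
$\cN\subset\Lambda$ with $|\cN|\le k$, there is a linear form in
$x_1,\dots,x_{d-1}$ that vanishes on $\cN$ and whose largest
coefficient has modulus $1$. Let $v_1,\dots,v_s$ be the unit vectors
and the elements of $\cN$. On a translate of the set $Z$ from
Proposition~\ref{p:Box}, this form varies by at most $(d-1)(L-1)$. The
translate thus contains at most $dL(i+1)^{d-2}$ points of
$\fiber{A}{i}$. Since $|\fiber{A}{i}|\ge(i+1)^{d-1}/(d-1)!$,
Proposition~\ref{p:Box} applies with
$L=\lfloor(i+1)/(2\cdot d!)\rfloor$ for large $i$. It gives
$\gamma_*(\fiber{A}{i}(\cM\cup\cN))\le Ci^{-2}$. By
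Example~\ref{ex:Rays}, this is of smaller order than $L_k(i)^{-2}$.
\end{example}

\end{document}
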